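# Mixing of the Conditional Permutation Test Under Arbitrarily Strong Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional permutation test decides whether $X$ and $Y$ are independent given $Z$ by comparing the data to non-uniformly permuted copies. The copies are produced by a Markov chain that exchanges random pairs of observations in parallel. The chain is known to have the right stationary distribution, but its convergence rate was left open. We determine the worst-case rate, up to a logarithmic factor, when $X$ given $Z$ follows a one-parameter exponential family. With $n$ observations and a start drawn under the null hypothesis, $O(n\log^2 n)$ rounds suffice and $\Omega(n\log n)$ rounds can be necessary. The upper bound has a universal constant. It does not depend on the strength of confounding or on how the observations are spaced. From an arbitrary start, our bound depends only logarithmically on the largest exchange odds. We also prove polynomial bounds for every model with a monotone likelihood ratio.

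## 1 INTRODUCTION

Conditional independence testing underlies feature selection and causal discovery. A popular approach assumes that the distribution of a feature $X$ given confounders $Z$ is known, and assumes nothing about the response $Y$ [7]. The *conditional permutation test* (CPT) of Berrett et al. [2] uses this knowledge to reassign the observed values of $X$ among the observations. The required distribution over permutations is normalized by a permanent, so the test is run with a *pairwise sampler*. The resulting p-value is valid after any number of rounds. But if the sampler has not mixed, the copies resemble the data and the test loses power. Berrett et al. assess mixing by simulation.

Three obstacles stand in the way of a guarantee. First, the odds of an exchange are unbounded, even in the Gaussian linear model. When $Z$ predicts $X$ well, almost every exchange is rejected, and a comparison with uniform shuffling is uninformative. Second, the data have no single length scale. Dense clusters, ties, and wide gaps can occur in the same sample. Third, there are $n!$ states, so the usual passage from a spectral gap to a mixing time loses a factor of at least $n\log n$.

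This paper has four contributions. First, we bound the spectral gap of the pairwise sampler in terms of $n$ alone, for all models with a monotone likelihood ratio. Second, we bound its whole spectrum, which gives mixing in $O(n\log^2 n)$ rounds under the null hypothesis in every one-parameter exponential family. Third, we extend the guarantee to arbitrary starts, and thus to arbitrary alternatives. Finally, we show that a Gaussian model can require $\Omega(n\log n)$ rounds.

## 2 BACKGROUND

This section reviews the test and its sampler. We write $\mathbb E$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ for the expectation, inner product, and norm under the target distribution $\pi$. For a distribution $\nu$, we let $\chi^2(\nu)=\|\nu/\pi\|^2-1$. The total variation distance between $\nu$ and $\pi$ is at most $\sqrt{\chi^2(\nu)}/2$.

### 2.1 CONDITIONAL PERMUTATION TEST

We observe $(X_k,Y_k,Z_k)$ for $k=1,\dots,n$, where $n\ge4$, and know the conditional density $\mu(x\mid z)>0$ of $X$ given $Z$. Let $x_1,\dots,x_n$ be the observed values of $X$ in a fixed order, with ties broken at random. Let $w(k,a)=\mu(x_a\mid Z_k)$. A permutation $\sigma$ assigns value $x_{\sigma(k)}$ to observation $k$. Under the null hypothesis, given $Y$, $Z$, and the values, the observed assignment has distribution

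$$\pi(\sigma)\propto\prod_{k=1}^n w(k,\sigma(k)).$$

The *ideal CPT* draws $M$ independent copies from $\pi$ and ranks a test statistic of the data among those of the copies.

### 2.2 PAIRWISE SAMPLER

Let $\sigma^{kl}$ be $\sigma$ with its values at $k$ and $l$ exchanged. One *round* of the pairwise sampler [2, Algorithm 1] has two steps:

1. Draw $\lfloor n/2\rfloor$ disjoint pairs of observations uniformly at random.
2. Independently for each drawn pair $\{k,l\}$, exchange its values with odds $\pi(\sigma^{kl})/\pi(\sigma)$.

We denote the transition matrix by $P$. Given the pairs, a round is a conditional expectation, and hence an orthogonal projection. So $P$ is self-adjoint and $0\preceq P\preceq I$.

A fixed pair is drawn with probability $b_1$, and two fixed disjoint pairs are both drawn with probability $b_2$. For even $n$, $b_1=1/(n-1)$ and $b_2=b_1/(n-3)$. For odd $n$, $b_1=1/n$ and $b_2=b_1/(n-2)$.

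The *implemented CPT* [2, Algorithm 2] uses the scheme of Besag and Clifford [3]. It runs $S$ rounds from the observed assignment to reach a *hub*. Each copy is then produced by an independent run of $S$ rounds from the hub.

## 3 THEORETICAL ANALYSIS

Section 3.1 gives our assumptions and upper bounds, and Section 3.2 gives a lower bound. We discuss them in Section 3.3 and prove the upper bounds in Section 3.4. The supporting lemmas are in Appendix A.

### 3.1 MIXING BOUND

For rows $k<l$ and columns $a<b$ of $w$, let

$$c(k,l;a,b)=\log\frac{w(k,a)\,w(l,b)}{w(k,b)\,w(l,a)}.$$

**Assumption 1.** *The rows and columns of $w$ can be ordered so that:*

- **A1.** $c(k,l;a,b)\ge0$ *for all $k<l$ and $a<b$; and*
- **A2.** *for all $k_1<k_2<k_3$ and $a_1<a_2<a_3$,*
$$c(k_1,k_2;a_2,a_3)\,c(k_2,k_3;a_1,a_2)\le\Lambda\,c(k_1,k_2;a_1,a_2)\,c(k_2,k_3;a_2,a_3).$$

We allow $\Lambda=\infty$, which means that A2 is not imposed. The sampler does not need to know the order.

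A1 is the monotone likelihood ratio property. It says that sorting two misordered values never makes an assignment less likely. A2 compares the four blocks of a $3\times3$ submatrix. It is unchanged when $\log w$ is multiplied by a positive constant, so it does not limit the strength of confounding. The following models satisfy Assumption 1 for every function $\theta$ and every data set.

- **Exponential families.** If $\mu(x\mid z)\propto\mu_0(x)\exp(\theta(z)T(x))$, sort the rows by $\theta$ and the columns by $T$. Then $c=(\theta_l-\theta_k)(T_b-T_a)$, and $\Lambda=1$. This covers homoscedastic Gaussian, logistic, and Poisson regression, with $Z$ of any dimension.
- **Additive noise.** If $\mu(x\mid z)\propto\exp(-\phi(x-\theta(z)))$ with $0<m_1\le\phi''\le m_2$, then $c$ is the integral of $\phi''(x-\theta)$ over a rectangle. So $\Lambda=(m_2/m_1)^2$.
- **Laplace noise.** Here $c$ is proportional to the length of $[\theta_k,\theta_l]\cap[x_a,x_b]$. One factor on the left of A2 always vanishes, and $\Lambda=0$.

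Let $B=\max c(k,l;a,b)$ be the logarithm of the largest exchange odds, and let

$$\kappa=\min\{n^2,\ 200(1+\Lambda\log n)\}.$$

**Theorem 1.** *Under Assumption 1, the following hold for any $\varepsilon\in(0,1)$.*

*(a) The spectral gap of $P$ is at least $1/(5n\kappa)$.*

*(b) If $S\ge\frac52 n\kappa\log(4n^4/\varepsilon)$, then $\sum_\sigma\pi(\sigma)\,\chi^2(P^S(\sigma,\cdot))\le\varepsilon$.*

*(c) For a universal constant $C$, if $S\ge Cn\kappa\,[(B+\log n)\log n+\log(1/\varepsilon)]$, then $\max_\sigma\chi^2(P^S(\sigma,\cdot))\le\varepsilon$.*

**Corollary 2.** *For any test statistic, the p-values of the implemented and ideal CPT can be coupled so that they differ with probability at most $M\sqrt\varepsilon/2$. This holds under the null hypothesis for $S$ as in (b), and for every observed assignment for $S$ as in (c).*

*Proof.* Given the data and the hub $\sigma$, the copies are independent draws from $P^S(\sigma,\cdot)$. Their joint distribution is within $M\sqrt{\chi^2(P^S(\sigma,\cdot))}/2$ of the ideal one in total variation. This proves the second claim. Under the null hypothesis, the hub has distribution $\pi$, and Jensen's inequality gives the first. ∎

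### 3.2 LOWER BOUND

**Theorem 3.** *For every even $n\ge8$, there is a Gaussian instance in which the spectral gap of $P$ is at most $2/n$ and, for all $S\le\frac14n\log n$,*

$$\sum_\sigma\pi(\sigma)\,\|P^S(\sigma,\cdot)-\pi\|_{\rm TV}\ge1-O(n^{-1/3}).$$

*Proof.* Use unit variance, means $\theta_{2i-1}=\theta_{2i}=i\Delta$, and values $x_{2i-1},x_{2i}\in[i\Delta-1,i\Delta+1]$. Call $\{2i-1,2i\}$ a block. If a permutation does not preserve the blocks, one exchange increases its weight by a factor of at least $\exp(\Delta(\Delta-2))$.

So, as $\Delta\to\infty$, $\pi$ tends to the uniform distribution on block-preserving permutations. We encode these by signs $s_1,\dots,s_{n/2}$. In the limit, a round resamples $s_i$ exactly when block $i$ is drawn. By continuity, it suffices to analyze this limit.

The function $s_1$ has eigenvalue $1-b_1$, which proves the first claim. By symmetry, we can start with all signs positive. After $S$ rounds, $s_i$ has mean $(1-b_1)^S\ge n^{-1/3}$, and two distinct signs have covariance

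$$(1-2b_1+b_2)^S-(1-b_1)^{2S}\le S(b_2-b_1^2)=O(S/n^3).$$

Thus $\sum_is_i$ has mean at least $n^{2/3}/2$ and variance $O(n)$. Under $\pi$, it has mean zero and variance $n/2$. Chebyshev's inequality at the threshold $n^{2/3}/4$ gives the second claim. ∎

### 3.3 DISCUSSION

In exponential families, $\kappa=O(\log n)$. So parts (a) and (b) of Theorem 1 are within a factor of $O(\log n)$ of Theorem 3, and neither depends on $B$. Part (c) is the relevant one for power. If $\theta(Z)$ and $T(X)$ are sub-Gaussian with fixed parameters, then $B=O(\log n)$ with high probability. In that case, $O(n\log^3n)$ rounds reproduce the ideal test with polynomially many copies, under every alternative.

Under A1 alone, (b) gives $O(n^3\log n)$ rounds. Without A1, no bound in terms of $n$ exists. Take a bivariate Gaussian model with identity covariance. Put three means at alternate vertices of a regular hexagon with side $\Delta$, and three values at the other vertices. Put each remaining mean on its own value, far from everything else. As $\Delta\to\infty$, $\pi$ splits evenly between two permutations, and every exchange out of either has vanishing odds.

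Our proof also shows that the lazy Metropolis chain with random transpositions, which is $I-L/(n(n-1))$ in the notation below, has spectral gap at least $1/(n^2\kappa)$.

### 3.4 PROOF OF THEOREM 1

We view the sampler as noisy sorting. Identify $\sigma$ with its set of *points* $(k,\sigma(k))$. Write $e\prec f$ if both coordinates of point $e$ are smaller than those of point $f$, and call $(e,f)$ an *edge*. Two points that do not form an edge are *inverted*. Let $\sigma^{ef}$ be the result of exchanging the columns of $e$ and $f$. For an edge and a function $F$ of the permutation, define

$$\rho_{ef}=\frac{\pi(\sigma^{ef})}{\pi(\sigma)},\qquad\omega_{ef}=F(\sigma^{ef})-F(\sigma).$$

By A1, $\rho_{ef}\le1$, and $\rho_{ef}$ cannot increase when the rectangle spanned by $e$ and $f$ grows.

We first study the process that sorts each inverted pair at rate $1$ and unsorts each edge at rate $\rho_{ef}$. Its generator is $-L$, where

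$$L=\sum_{k<l}L_{kl},\qquad(L_{kl}F)(\sigma)=\min\Big\{1,\frac{\pi(\sigma^{kl})}{\pi(\sigma)}\Big\}\big(F(\sigma)-F(\sigma^{kl})\big).$$

Each $L_{kl}$ is self-adjoint, with $0\preceq L_{kl}\preceq2I$. Let $\mathcal E(F)=\langle F,LF\rangle$.

Fix a pair of matrix cells $R=(e,f)$ with $e\prec f$. There are at most $n^4$ such pairs. Given $e,f\in\sigma$, the other points follow the distribution defined by an $(n-2)\times(n-2)$ submatrix of $w$. We mark its norm, expectation, and operators with a subscript $R$, and regard $\omega_R$ as a function of these other points. Submatrices inherit Assumption 1, and their values of $\kappa$ and $B$ are no larger. With $W_R=\rho_{ef}\,\pi(e,f\in\sigma)$,

$$\mathcal E(F)=\mathbb E\sum_{e\prec f}\rho_{ef}\,\omega_{ef}^2=\sum_RW_R\|\omega_R\|_R^2.\tag{1}$$

The core of the proof is Lemma 6, which states that

$$\|LF\|^2\ge\frac1\kappa\,\mathcal E(F)+\sum_RW_R\,\mathcal E_R(\omega_R).\tag{2}$$

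The first term gives a spectral gap. The second lets us apply the inequality again to smaller matrices.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $L$, and let $1=\nu_0\ge\nu_1\ge\cdots\ge0$ be those of $P$. Lemma 9 gives $I-P\succeq L(2n+3L)^{-1}$. By the min-max principle,

$$1-\nu_j\ge\frac{\lambda_j}{2n+3\lambda_j}\ge\frac15\min\Big\{\frac{\lambda_j}n,1\Big\}.\tag{3}$$

**Part (a).** Applying (2) to an eigenfunction gives $\lambda_1\ge1/\kappa$. The claim follows from (3).

**Part (b).** By reversibility, the quantity in (b) equals $\sum_{j\ge1}\nu_j^{2S}$. By (3) and Lemma 7,

$$\sum_{j\ge1}\nu_j^{2S}\le\sum_{j\ge1}e^{-2S\lambda_j/(5n)}+n!\,e^{-2S/5}\le\frac\varepsilon2+n^n\Big(\frac\varepsilon{4n^4}\Big)^n\le\varepsilon.$$

**Part (c).** Let $K$ be the constant in Lemma 8. It satisfies $K\ge8\kappa$ and $B+\log n\le\log K=O(B+\log n)$. Let $F$ be the density of the chain with respect to $\pi$ in some round, and let $v=\|F\|^2$. The next density is $PF$, and $\|PF\|^2\le v-\langle F,(I-P)F\rangle$. By (7) in Lemma 8, $\log v\le n\log K$ in every round.

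Let $G=2n(2n+3L)^{-1}F$. This is again a density, since it results from running the process for an exponential time. Lemma 9 and the spectral theorem give

$$\langle F,(I-P)F\rangle\ge\langle F,L(2n+3L)^{-1}F\rangle=\frac{\mathcal E(G)}{2n}+\frac{\|F-G\|^2}3.$$

Suppose that $v\ge K^4$. If $\|F-G\|^2\ge v/4$, the right-hand side is at least $v/12$. Otherwise, $\|G\|^2\ge v/4$. Take $j=\lfloor\log v/\log K\rfloor-1$, so that $j\ge\log v/(2\log K)$ and $K^j\le v/(8\kappa)$. Then Lemma 8 gives $\mathcal E(G)\ge jv/(8\kappa)$. In both cases,

$$\langle F,(I-P)F\rangle\ge\frac{v\log v}{32\,n\kappa\log K}.$$

So each round multiplies $\log v$ by at most $1-1/(32n\kappa\log K)$, and $v<K^4$ after $O(n\kappa\log K\log n)$ rounds. By (a), another $O(n\kappa\log(K/\varepsilon))$ rounds bring $v-1$ below $\varepsilon$. ∎

## 4 RELATED WORK

Berrett et al. [2] proved that the pairwise sampler has stationary distribution $\pi$ and produces exchangeable copies. We know of no published bound on its mixing time. Distributions of the form $\pi$ can be sampled in polynomial time by algorithms for the permanent [4, 12]. These use near-perfect matchings and annealing, and do not apply to the chain used in the test.

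Transposition chains have been analyzed for special weights. Diaconis, Graham, and Holmes [9] proposed one for permutation tests with truncated data. The closest result to ours is by Dyer, Jerrum, and Müller [10], who proved mixing in $O(n^7\log n)$ steps for staircase-shaped 0-1 matrices. Such matrices are limits of matrices that satisfy A1. Zhong [15] analyzed hit-and-run samplers for the Mallows models with $L^1$ and $L^2$ distances at high temperature, and noted that useful upper bounds for the Metropolis chain were open. These models are the evenly spaced cases of our Laplace and Gaussian examples.

Our proof uses several known techniques. Bounding a spectral gap by expanding the square of the generator is the Bochner method of Boudou et al. [6]. Caputo [8] reduced such expansions to three sites, and Fu, Qin, and Wang [11] recently treated binary matrices with fixed margins in this spirit. In our setting, the contribution of a triple can be negative. We therefore collect these contributions into the squared divergence of a nonnegative flow. Comparing spectra through gradients has a long history for diffusions [5], and applying the Poincaré inequality to a gradient inside a Bochner identity is familiar from log-concave measures [1, 13]. Lemma 8 is a super-Poincaré inequality in the sense of Wang [14].

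## 5 CONCLUSIONS

We show that the pairwise sampler of the CPT mixes in nearly linearly many rounds under the null hypothesis in every one-parameter exponential family, however strong the confounding. This is optimal in the worst case, up to a logarithmic factor.

Our analysis does not remove that factor, nor the dependence on $B$ for arbitrary starts. We also do not expect the value $\kappa=n^2$, which we obtain under A1 alone, to be tight.

## A LEMMAS

Lemmas 4–8 hold for $w$ and for all of its square submatrices.

Fix $F$ and $\sigma$. On the edges of $\sigma$, let $u_{ef}=|\omega_{ef}|$. Define a nonnegative *flow* and its *divergence* by

$$J_{ef}=\rho_{ef}u_{ef},\qquad D_e=\sum_{f\succ e}J_{ef}-\sum_{d\prec e}J_{de}.$$

For a *chain* $e\prec f\prec g$ with rows $k_1<k_2<k_3$ and columns $a_1<a_2<a_3$, let

$$p=\rho_{ef},\quad q=\rho_{fg},\quad r=\exp(-c(k_1,k_2;a_2,a_3)),\quad s=\exp(-c(k_2,k_3;a_1,a_2)),$$

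and $h=r(1-s)+s(1-r)$. Then $\rho_{eg}=pqrs$ and $(1-r)(1-s)+h+rs=1$. A2 says that $\log r\,\log s\le\Lambda\log p\,\log q$.

A *fork* is an unordered pair of edges $\{R,R'\}$ that share one endpoint and whose other endpoints are inverted. Let

$$\begin{aligned}\Psi={}&\sum_eD_e^2+\sum_{e\prec f}\rho_{ef}(1-\rho_{ef})u_{ef}^2+\sum_{\text{forks}}\rho_R\rho_{R'}(u_R-u_{R'})^2\\&+\sum_{e\prec f\prec g}\Big[2hJ_{ef}J_{fg}+\rho_{eg}(u_{ef}+u_{fg}-u_{eg})^2\Big].\end{aligned}$$

Every term of $\Psi$ is nonnegative.

**Lemma 4.** *Let $\mathcal H(F)$ be the sum of $\langle L_{kl}F,L_{k'l'}F\rangle$ over ordered pairs of disjoint sets $\{k,l\}$ and $\{k',l'\}$. Then*

$$\mathcal H(F)=\sum_RW_R\,\mathcal E_R(\omega_R)\qquad\text{and}\qquad\|LF\|^2\ge\mathcal H(F)+\mathbb E\Psi.$$

*Proof.* We expand $\|LF\|^2$ according to whether the two row pairs are disjoint, equal, or overlapping.

**Disjoint pairs.** Two disjoint exchanges generate four permutations. Let $\sigma$ be the one in which both pairs are edges, $R$ and $R'$. The four weights are $\pi(\sigma)$ times $1$, $\rho_R$, $\rho_{R'}$, and $\rho_R\rho_{R'}$. Together they contribute

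$$\pi(\sigma)\rho_R\rho_{R'}\big(\omega_R(\sigma^{R'})-\omega_R(\sigma)\big)^2$$

to the inner product. Summing gives the first claim.

**Equal pairs.** These contribute

$$\mathbb E\sum_{e\prec f}\rho_{ef}(1+\rho_{ef})u_{ef}^2=\mathbb E\sum_{e\prec f}\big[2J_{ef}^2+\rho_{ef}(1-\rho_{ef})u_{ef}^2\big].$$

This accounts for the squared terms in the expansion of $\sum_eD_e^2$, and for the second sum in $\Psi$.

**Overlapping pairs.** All remaining terms, on both sides, involve exactly three rows. Fix three rows and all points outside them. Name the six resulting permutations by their patterns, and rescale so that $123$ has weight $1$. Parameterize $F$ as in the third column below. The last column is the contribution of each permutation to the overlapping terms of $\|LF\|^2$, divided by $2pq$.

| Pattern | Weight | $F-F(123)$ | Contribution |
|---|---|---|---|
| $123$ | $1$ | $0$ | $\alpha\beta+rs(p\alpha+q\beta)(\alpha+\beta+\zeta)$ |
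| $213$ | $p$ | $\alpha$ | $-s\alpha(\beta+\xi)-r\alpha(\beta+\eta)+qrs(\beta+\xi)(\beta+\eta)$ |
| $132$ | $q$ | $\beta$ | $-s\beta(\alpha+\xi)-r\beta(\alpha+\eta)+prs(\alpha+\xi)(\alpha+\eta)$ |
| $231$ | $pqs$ | $\alpha+\beta+\xi$ | $s(\alpha+\xi)(\beta+\xi)-rs(\zeta-\xi)(\alpha+\beta+2\xi)$ |
| $312$ | $pqr$ | $\alpha+\beta+\eta$ | $r(\alpha+\eta)(\beta+\eta)-rs(\zeta-\eta)(\alpha+\beta+2\eta)$ |
| $321$ | $pqrs$ | $\alpha+\beta+\zeta$ | $rs[(\zeta-\xi)(\zeta-\eta)+(\alpha+\beta+\zeta)(2\zeta-\xi-\eta)]$ |

The last column sums to

$$\Gamma=(1-r-s)\alpha\beta+s(1-r)\xi^2+r(1-s)\eta^2+rs(Q+pN_1+qN_2),$$

where

$$\begin{aligned}Q&=3\xi^2+3\eta^2+3\zeta^2+\xi\eta-4\zeta(\xi+\eta),\\N_1&=\alpha(\alpha+\beta+\zeta)+(\alpha+\xi)(\alpha+\eta),\\N_2&=\beta(\alpha+\beta+\zeta)+(\beta+\xi)(\beta+\eta).\end{aligned}$$

Let $N_i^+$ be $N_i$ with each of its two products replaced by its absolute value. The cross terms of $\sum_eD_e^2$ arise only at $123$, $213$, and $132$. With the same normalization, they sum to

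$$\Gamma'=-|\alpha\beta|+rs(pN_1^++qN_2^+).$$

We have $N_i\le N_i^+$, $p,q\le1$, and $1-r-s=(1-r)(1-s)-rs$. Therefore,

$$\Gamma-\Gamma'\ge h|\alpha\beta|+rs\big[|\alpha\beta|-\alpha\beta+Q+N_1+N_2-N_1^+-N_2^+\big].$$

Expanding shows that twice the bracket equals

$$\begin{aligned}&(|\alpha|+|\beta|-|\alpha+\beta+\zeta|)^2+(|\alpha+\xi|-|\alpha+\eta|)^2+(|\beta+\xi|-|\beta+\eta|)^2\\&\quad+(\zeta-\xi)^2+(\zeta-\eta)^2+3(\xi+\eta-\zeta)^2.\end{aligned}$$

Now multiply by $2pq$, so that each square has coefficient at least $pqrs$. The term $2pqh|\alpha\beta|$ and the first square are the two chain terms of $\Psi$ at $123$. The second and third squares dominate the fork terms at $132$ and $213$, whose weighted coefficients are $p^2qrs$ and $pq^2rs$. The other three patterns contain no chain or fork. Summing over all triples of rows and all outside points proves the second claim. ∎

**Lemma 5.** *For every $\sigma$, the quantity $V=\sum_{e\prec f}\rho_{ef}u_{ef}^2$ satisfies $V\le\kappa\Psi$.*

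*Proof.* We prove the two bounds in the definition of $\kappa$ separately.

For the first, let $\Phi_k$ be the total flow from rows $1,\dots,k$ to later rows. It equals the sum of $D_e$ over the first $k$ rows, so $\Phi_k^2\le n\sum_eD_e^2$. The flow is nonnegative, and each edge is counted in some $\Phi_k$. Hence $\sum J_{ef}^2\le\sum_k\Phi_k^2\le n^2\sum_eD_e^2$. Since $\rho u^2=J^2+\rho(1-\rho)u^2$, we get $V\le n^2\Psi$.

For the second, let $\Lambda<\infty$ and $\delta=1/(100(1+\Lambda\log n))$. Call an edge *flat* if $\rho_{ef}\ge1-\delta$. Let $U$ be the sum of $u_{ef}^2$ over flat edges. The second sum in $\Psi$ controls all other edges, so

$$V\le U+\Psi/\delta.\tag{4}$$

**A single flat edge.** Fix a flat edge $(e,f)$, and write $u=u_{ef}$ and $p=\rho_{ef}$. The edge contributes $2pu$ to $D_e-D_f$. A third point $g$ contributes as in the following table, which also defines $t_g$ and $\Delta_g$.

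| Position of $g$ | Contribution | $t_g$ | $\Delta_g$ |
|---|---|---|---|
| $e\prec g\prec f$ | $J_{eg}+J_{gf}$ | $p$ | $\lvert u_{eg}+u_{gf}-u\rvert$ |
| $g\succ e$, inverted with $f$ | $J_{eg}$ | $\rho_{eg}$ | $\lvert u_{eg}-u\rvert$ |
| $g\prec f$, inverted with $e$ | $J_{gf}$ | $\rho_{gf}$ | $\lvert u_{gf}-u\rvert$ |
| $g\succ f$ | $J_{eg}-J_{fg}$ | $\rho_{eg}$ | $\lvert u+u_{fg}-u_{eg}\rvert$ |
| $g\prec e$ | $J_{gf}-J_{ge}$ | $\rho_{gf}$ | $\lvert u_{ge}+u-u_{gf}\rvert$ |
| inverted with both | $0$ | $0$ | $0$ |

In the first three cases, the contribution is at least $t_g(u-\Delta_g)$. Call $g$ *outer* in the next two cases. For $g\succ f$, we have $t_g=pqrs$, and so

$$\begin{aligned}J_{eg}-J_{fg}&\ge t_g(u-\Delta_g)-(1-prs)J_{fg}\\&\ge t_g(u-\Delta_g)-2\delta t_gu_{fg}-(1-rs)J_{fg}.\end{aligned}$$

We bound the last term using A2.

- If $\max\{r,s\}\ge1/2$, then $(1-r)(1-s)\le h$, and thus $1-rs\le2h$.
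- Otherwise, A2 gives $(\log2)^2\le2\delta\Lambda\log(1/q)$, so $q\le n^{-24}$. Then $J_{fg}\le\sqrt{qV}\le\sqrt V/(100n^2)$.

The case $g\prec e$ is symmetric. For an outer point $g$, let $u_g$ and $J_g$ refer to the edge $(f,g)$ or $(g,e)$, and let $h_g$ refer to the chain formed by the three points. With $\tau=2p+\sum_gt_g$, we have shown that

$$\tau u\le|D_e|+|D_f|+\sum_gt_g\Delta_g+2\delta\sum_{g\text{ outer}}t_gu_g+\frac{\sqrt V}{100n}+2\sum_{g\text{ outer}}h_gJ_g.\tag{5}$$

**Summing over flat edges.** We have $\tau\ge1$. Moreover, $\tau$ is at least half the number of flat edges that leave $e$, and at least half the number that enter $f$. So, for every point $x$,

$$\sum_{\text{flat edges leaving }x}\frac1\tau\le2,\qquad\sum_{\text{flat edges entering }x}\frac1\tau\le2.\tag{6}$$

Multiply (5) by $u/\tau$ and sum over flat edges. The left-hand side becomes $U$. We bound the five terms on the right in turn, the first four by the Cauchy–Schwarz inequality.

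1. By (6), $\sum(|D_e|+|D_f|)^2/\tau^2\le8\Psi$. So the first term gives at most $\sqrt{8U\Psi}$.
2. We have $(\sum_gt_g\Delta_g/\tau)^2\le\sum_gt_g\Delta_g^2$. Each summand is at most twice a fork or chain term of $\Psi$, and each such term is used at most three times. So the second term gives at most $\sqrt{6U\Psi}$.
3. We have
$$\Big(\sum_{g\text{ outer}}\frac{t_gu_g}\tau\Big)^2\le\frac1\tau\Big(\sum_{g\succ f}\rho_{fg}u_{fg}^2+\sum_{g\prec e}\rho_{ge}u_{ge}^2\Big).$$
By (6), this sums to at most $4V$. So the third term gives at most $4\delta\sqrt{UV}$.
4. There are at most $n^2$ edges, so the fourth term gives at most $\sqrt{UV}/100$.
5. We have $u\le2J_{ef}$, and each chain is used at most twice. So the fifth term gives at most $4\Psi$.

Altogether, $U\le\sqrt U\,(6\sqrt\Psi+\sqrt V/20)+4\Psi$, which implies that $U\le80\Psi+V/200$. Substituting into (4) gives $V\le200(1+\Lambda\log n)\Psi$. ∎

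**Lemma 6.** *Inequality (2) holds for every $F$.*

*Proof.* Combine Lemmas 4 and 5, and note that $\mathbb EV=\mathcal E(F)$ by (1). ∎

**Lemma 7.** *If $x=n^4e^{-t/\kappa}\le1/2$, then $\sum_{j\ge1}e^{-t\lambda_j}\le2x$.*

*Proof.* Fix $t$ and $x$. We prove the bound for all square submatrices of $w$, by induction on their size. The sum is empty for sizes zero and one.

Let $m_1\le m_2\le\cdots$ be the eigenvalues of $\bigoplus_RL_R$, including the zeros. Equip its domain with the squared norm $\sum_RW_R\|\omega_R\|_R^2$. Let $F$ lie in the span of the first $j$ nonconstant eigenfunctions of $L$. Then $\|LF\|^2\le\lambda_j\mathcal E(F)$, so (1) and (2) give

$$\sum_RW_R\,\mathcal E_R(\omega_R)\le\Big(\lambda_j-\frac1\kappa\Big)\sum_RW_R\|\omega_R\|_R^2.$$

The map $F\mapsto(\omega_R)_R$ is linear and injective on this span. So the min-max principle gives $\lambda_j\ge m_j+1/\kappa$. By induction, each $L_R$ contributes at most $1+2x\le2$ to $\sum_je^{-tm_j}$. There are at most $n^4$ pairs $R$, and the claim follows. ∎

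**Lemma 8.** *Let $H=n(B+\log n)$, $A=9n^6e^{2B}\kappa^2H^2$, and $K=5A$. Then*

$$\min_\sigma\pi(\sigma)\ge e^{-H},\tag{7}$$

*and for every integer $j\ge0$ and every $F$,*

$$\mathcal E(F)\ge\frac j\kappa\|F\|^2-K^j(\mathbb E|F|)^2.$$

*Proof.* One exchange alters the weight by a factor of at most $e^B$. Any two permutations are at most $n$ exchanges apart, which gives (7).

Next, $W_R$ is the probability that $\sigma$ contains the two inverted corners of $R$. At most two exchanges insert these corners into any permutation, and this map is at most $n^2$-to-one. So $W_R\ge e^{-2B}/n^2$.

Let $F_0=F-\mathbb EF$ and

$$G=L^{-1/2}F_0=\frac1{\Gamma(1/2)}\int_0^\infty t^{-1/2}e^{-tL}F_0\,dt,$$

where $\Gamma(1/2)>1$ is the value of the gamma function. The semigroup contracts the $L^1$ norm, and $\lambda_1\ge1/\kappa$ by Lemma 6. Together with (7), this gives

$$\mathbb E|e^{-tL}F_0|\le\min\{1,e^{H/2-t/\kappa}\}\,\mathbb E|F_0|.$$

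Splitting the integral at $t=\kappa H$ yields $\mathbb E|G|\le3\kappa H\,\mathbb E|F_0|\le6\kappa H\,\mathbb E|F|$.

Now let $\omega_R$ denote the differences of $G$. Since $\rho_R\le1$, we have $W_R\,\mathbb E_R|\omega_R|\le\mathbb E|G|$. Therefore,

$$\sum_RW_R(\mathbb E_R|\omega_R|)^2\le n^6e^{2B}(\mathbb E|G|)^2\le4A(\mathbb E|F|)^2.\tag{8}$$

These estimates hold for all submatrices with the same constants. We prove the lemma for all of them at once, by induction on $j$. It is immediate for $j=0$. For sizes zero and one, it follows from $j/\kappa\le K^j$.

For the inductive step, note that $\|LG\|^2=\mathcal E(F)$ and $\mathcal E(G)=\|F_0\|^2$. Apply (2) to $G$ and the induction hypothesis to each $\omega_R$. By (1) and (8),

$$\begin{aligned}\mathcal E(F)&\ge\frac{j+1}\kappa\|F_0\|^2-4AK^j(\mathbb E|F|)^2\\&\ge\frac{j+1}\kappa\|F\|^2-(j+1+4AK^j)(\mathbb E|F|)^2.\end{aligned}$$

Finally, $j+1+4AK^j\le K^{j+1}$. ∎

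**Lemma 9.** $I-P\succeq L(2n+3L)^{-1}$.

*Proof.* Let $\mathcal M$ be the set of pairs drawn in a round, let $P_{\mathcal M}$ be the corresponding projection, and let $L_{\mathcal M}=\sum_{\{k,l\}\in\mathcal M}L_{kl}$. Then $P_{\mathcal M}L_{\mathcal M}=0$. So, for any $F$ and $G$,

$$\langle F,(I-P_{\mathcal M})F\rangle=\|(I-P_{\mathcal M})F\|^2\ge2\langle F,L_{\mathcal M}G\rangle-\|L_{\mathcal M}G\|^2.$$

Average over $\mathcal M$. We have $L_{kl}^2\preceq2L_{kl}$, and $\mathcal H(G)\le\|LG\|^2$ by Lemma 4. Thus

$$\langle F,(I-P)F\rangle\ge2b_1\langle F,LG\rangle-2b_1\langle G,LG\rangle-b_2\|LG\|^2.$$

Since $1/b_1\le n$ and $b_2\le3b_1^2$, the two subtracted terms total at most $b_1^2\langle G,L(2n+3L)G\rangle$. The choice $G=b_1^{-1}(2n+3L)^{-1}F$ gives the claim. ∎
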